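\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{hyperref}

\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\er}{\textup{er}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\alg}{\textsc{Multiaccuracy Boost}}
\DeclareMathOperator*{\E}{\mathbf{E}}

\newtheorem*{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Multiaccuracy by Linearity:\\ An Elementary Analysis of Black-Box Post-Processing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A classifier can be accurate on average and still be biased on a subpopulation. The \alg{} algorithm of Kim, Ghorbani, and Zou corrects such bias from black-box access to the classifier and a labeled sample. Their main theorem says that it reaches $\alpha$-multiaccuracy in $O(\ell/\alpha^2)$ iterations, where $\ell$ is the initial cross-entropy, and bounds the number of samples it needs.

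We give a simpler proof, for the same algorithm and with the same bounds. Earlier analyses approximate the effect of an update to second order. We instead view the improvement in loss as a function of the \emph{label}, in which it is exactly affine. The only analytic fact then needed is $\log s\le s-1$. The same viewpoint gives a two-step proof of the accompanying do-no-harm theorem.
\end{abstract}

\section{Introduction}

The overall accuracy of a prediction system says little about how it treats a small group. The Gender Shades study \cite{BG18}, for example, found that commercial gender classifiers with good aggregate performance made far more mistakes on darker-skinned women than on lighter-skinned men. \emph{Multiaccuracy} \cite{HKRR18} addresses this by asking that no test from a given class correlate with the prediction errors.

Kim, Ghorbani, and Zou \cite{KGZ19} showed how to impose multiaccuracy on a model that is available only as a black box. Their algorithm, \alg, repeatedly asks a learning algorithm for a violated test and uses that test to rescale the predicted odds. They prove that it converges from few samples (their Theorem~2) and that it cannot greatly increase the classification error of an audited group (their Theorem~3).

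The work in the convergence theorem lies in showing that each update lowers the cross-entropy. The proofs we know treat the loss as a nonlinear function of the step and bound it by a quadratic. They do so by expanding an exponential, by applying Taylor's theorem to the logistic loss, or by quoting a regret bound that contains such an estimate.

\paragraph{Our contributions.}
We prove both theorems without such an expansion. Fix an individual, let $p$ and $q$ be the predictions before and after an update, and let $G(b)$ be the drop in loss if the label were $b\in[0,1]$. The graph of $G$ is a line. The update rule, which multiplies the odds by $e^{-u}$, says precisely that this line has slope $-u$. Moreover $G(q)\ge0$, because $q$ is the best prediction for the label $q$. So at the true label $y$,
\[
G(y)\;=\;G(q)+u\cdot(q-y)\;\ge\;u\cdot(q-y).
\]
In words, the loss drops by at least the step size times the violation that \emph{remains after} the update. A small step moves the predictions only a little, so much of the violation does remain.

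The do-no-harm theorem follows by comparing the values of another line at the prediction and at the true label. This time the line is the distance to the original classifier's decision. Reasoning about labels supplied by the model is an idea we take from loss outcome indistinguishability \cite{GHKRW23}. Section~\ref{sec:related} records our other debts and compares the proofs. The appendices give the full arguments, which invoke no outside theorem.

\section{Setting and multiaccuracy}

\paragraph{High-level setting.}
Individuals are drawn from a distribution $\D$ on a set $\X$ and have labels $y:\X\to\{0,1\}$. We can draw labeled samples, and we can evaluate an arbitrary initial model $f_0:\X\to[0,1]$.

\paragraph{Additional notation.}
Write $\ip{g}{h}=\E_{x\sim\D}[g(x)h(x)]$, and $\ip{g}{h}_D$ for the corresponding average over a sample $D$. For $S\subseteq\X$, let $\chi_S$ be its indicator and $g_S=g\cdot\chi_S$. The notation $x\sim S$ refers to $\D$ conditioned on $S$. The rounding $\bar f$ of a model $f$ is the indicator of $f>1/2$, and $\er_S(f;y)=\Pr_{x\sim S}[\bar f(x)\ne y(x)]$. The cross-entropy, in natural logarithms, is
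\[
\ell_x(f;y)=-y(x)\log f(x)-(1-y(x))\log(1-f(x))\ \ge 0,
\qquad
\ell_\D(f;y)=\E_{x\sim\D}[\ell_x(f;y)].
\]
We assume $\ell_\D(f_0;y)<\infty$, since otherwise the convergence bound is vacuous.

\subsection{Multiaccuracy}

\begin{definition}[Multiaccuracy \cite{HKRR18,KGZ19}]
For a class of tests $\C\subseteq[-1,1]^\X$, a model $f:\X\to[0,1]$ is \emph{$(\C,\alpha)$-multiaccurate} if $\ip{c}{f-y}\le\alpha$ for every $c\in\C$.
\end{definition}

\subsection{Auditing for multiaccuracy}

An auditor $\A$ sees a sample $D$ labeled by a residual $r$ and looks for a test that correlates with $r$. The main theorem of \cite{KGZ19} has two hypotheses: $\A$ is an agnostic learner for $\C$, and $\C$ has dimension $d(\C)$, which is defined there by the rate of uniform convergence. Both are stated informally in that paper, so we spell them out.

\begin{definition}[Agnostic auditing]
We say that $\A$ \emph{agnostically learns a class $\C$ of dimension $d(\C)$} if the following holds for all $\varepsilon,\rho\in(0,1)$ and each fixed $r:\X\to[-1,1]$. Given $D\sim\D^n$ with $n=O\big((d(\C)+\log(1/\rho))/\varepsilon^2\big)$, the auditor returns $h=\A(D;r)\in\C$, and with probability at least $1-\rho$, every $c\in\C$ satisfies
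\begin{align}
\ip{c}{r}&\le\ip{h}{r}+\varepsilon &&\text{(agnostic learning),}\label{eq:learn}\\
|\ip{c}{r}_D-\ip{c}{r}|&\le\varepsilon &&\text{(uniform convergence).}\label{eq:uc}
\end{align}
\end{definition}

For instance, exhaustive search over a finite class meets the definition with $d(\C)=\log(2|\C|)$, by Hoeffding's inequality. Our proof uses $h\in\C$ only to know that $|h|\le1$ and that \eqref{eq:uc} holds for $h$. It therefore also covers improper learners with these two properties.

\section{Post-processing for multiaccuracy}

Algorithm~1 is the procedure of \cite{KGZ19}. It audits the whole population and, separately, the two regions on which $f_0$ decides $0$ and $1$. It then updates on the region with the largest violation.

\begin{figure}[ht]
\noindent\textbf{Algorithm 1:} \alg{} \cite{KGZ19}

\smallskip
\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{Given:} model $f_0$, auditor $\A$, accuracy $\alpha$, step size $\eta$, independent $D_0,\dots,D_T\sim\D^n$.

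\smallskip
\textbf{Let:} $\X_0=\{x:f_0(x)\le1/2\}$ and $\X_1=\{x:f_0(x)>1/2\}$.

\smallskip
\textbf{Repeat:} for $t=0,1,\dots,T$
\begin{itemize}
\item For each $R\in\{\X,\X_0,\X_1\}$, form the candidate $\chi_R\cdot\A(D_t;(f_t-y)_R)$.
\item Let $h_t$ be a candidate that maximizes $\ip{h_t}{f_t-y}_{D_t}$.
\item If $\ip{h_t}{f_t-y}_{D_t}\le3\alpha/4$, \textbf{return} $f_t$.
\item Otherwise, keep predictions of $0$ and $1$ as they are, and update the rest by
\[
\frac{f_{t+1}(x)}{1-f_{t+1}(x)}=e^{-\eta h_t(x)}\cdot\frac{f_t(x)}{1-f_t(x)}.
\]
\end{itemize}
}}
\end{figure}

\paragraph{Remark on conventions.}
We state the algorithm as it is analyzed in Appendix~B of \cite{KGZ19}, where the multiplicative update acts on the odds and the threshold is $3\alpha/4$. The pseudocode in the body of that paper has threshold $\alpha$, which amounts to rescaling the input parameter. We have also made explicit that a candidate is scored on the region that it would update.

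\subsection{Formal guarantees of \alg}

The first statement is the main theorem of \cite{KGZ19}, with the constants that its original proof gives.

\begin{theorem}[Convergence]\label{thm:main}
Let $\alpha,\delta\in(0,1)$, and suppose $\A$ agnostically learns a class $\C\subseteq[-1,1]^\X$ of dimension $d(\C)$. Set $\eta=\alpha/4$ and $T=\lfloor16\,\ell_\D(f_0;y)/\alpha^2\rfloor$. From a total of
\[
m=O\left((T+1)\cdot\frac{d(\C)+\log(3(T+1)/\delta)}{\alpha^2}\right)
\]
samples, with probability at least $1-\delta$, Algorithm~1 makes at most $T$ updates and returns a model $f$ with
\begin{equation}\label{eq:out}
\ip{c}{(f-y)_R}\le\alpha\qquad\text{for all $c\in\C$ and $R\in\{\X,\X_0,\X_1\}$.}
\end{equation}
In particular, $f$ is $(\C,\alpha)$-multiaccurate.
\end{theorem}

The proof is in Appendix~\ref{app:main}, and the constants can be read off from its outline. A test that triggers an update is violated by more than $\alpha/2$. No prediction moves by more than $\eta=\alpha/4$, so afterwards the test is still violated by more than $\alpha/4$. The loss therefore drops by more than $\eta\cdot\alpha/4=\alpha^2/16$.

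\paragraph{Do no harm.}
Say that a group $S$ is \emph{audited} if the output $f$ satisfies the inequalities in \eqref{eq:out} for $c=\pm\chi_S$. On the success event of Theorem~\ref{thm:main}, this holds for every $S$ with $\pm\chi_S\in\C$.

\begin{theorem}[Do-no-harm]\label{thm:harm}
Let $\beta,\gamma>0$ and $0<\alpha\le\beta\gamma$. If $S$ is audited and $\Pr_{x\sim\D}[x\in S]\ge\gamma$, then
\[
\er_S(f;y)\le3\,\er_S(f_0;y)+4\beta.
\]
\end{theorem}

The reason is that, on average over $S$, the new predictions are almost as close to the old decisions as the true labels are. If the old decisions were mostly right, few of them can be overturned. Appendix~\ref{app:harm} gives the proof.

\section{Discussion}

\subsection{Related works}\label{sec:related}

Algorithm~1 and both theorems are due to Kim, Ghorbani, and Zou \cite{KGZ19}, who build on the boosting arguments of Trevisan, Tulsiani, and Vadhan \cite{TTV09} and H\'ebert-Johnson \emph{et al.}~\cite{HKRR18}. We keep their cross-entropy potential and their union bound over fresh batches. What we replace is the proof of progress and the proof of do-no-harm.

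We know of three earlier routes to the progress bound. The original one rewrites the loss in terms of the odds, isolates the ratio of normalizing constants, bounds the exponential in that ratio by a quadratic, and then applies $\log s\le s-1$. Of these two estimates we need only the second, and we never compute a normalizing constant.

A second route goes through online learning. Dwork, Lee, Lin, and Tankala \cite[Section~5.1]{DLLT23} analyze additive and multiplicative updates together by a short reduction to the regret bound for mirror descent; see also \cite{VZ13,HV25}. That approach is more general than ours, but the one-step estimate still has to be proved, inside the regret bound.

The shortest earlier route we know is the descent lemma for smooth functions, used recently for multicalibration boosting by Ye and Li \cite{YL26} and for weak regularity in \cite[Theorem~7]{WR26}. To apply it here, one passes to the log-odds $z$, rewrites the loss as $\log(1+e^z)-yz$, identifies the first derivative with the residual, bounds the second derivative, and applies Taylor's theorem. Our proof needs none of these steps. It works with the loss and the update rule as they are defined, and the residual appears as the distance between two points on a line. Since the smoothness proof is already brief, the saving over it is in machinery more than in length. The price is an error term of $\eta^2$, as in \cite{KGZ19}, where Taylor's theorem gives $\eta^2/8$.

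The ingredients of our argument are known from other settings. Gopalan \emph{et al.}~\cite{GHKRW23} use linearity in the label, together with the optimality of a predictor on its own labels, to derive loss guarantees for predictors that pass their tests. We apply this reasoning to two consecutive iterates that fail one. The resulting identity is an instance of the three-point identity of Chen and Teboulle \cite{CT93}. Judging a step at the next iterate and then paying for the movement is the ``be the leader'' pattern of Kalai and Vempala \cite{KV05}. Dwork, Rothblum, and Vadhan \cite{DRV10} similarly obtain a quadratic bound on a relative entropy from the nonnegativity of the reverse one.

For do-no-harm, \cite{KGZ19} split the group by old decision, true label, and new decision, and recombine the conditional error rates. We replace that case analysis with one identity and a rounding step. The identity is what \cite{GHKRW23} call hypothesis outcome indistinguishability, for the zero-one loss. Blanc \cite[Claim~10.1]{Bla26} gives a related equivalence between multiaccuracy and agnostic learning with randomized hypotheses.

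\subsection{Conclusion}

When the true label is exchanged for a prediction, an affine function of the label changes by its slope times the residual, and correlations with the residual are what an auditor measures. For a failed audit, this exchange shows that the update makes progress. For a passed audit, it shows that the output stays near the decisions of an accurate initial classifier. These are the two guarantees of \alg.

\appendix

\section{Multiaccuracy and classification error}\label{app:harm}

\begin{theorem*}[Restatement of Theorem~\ref{thm:harm}]
If $S$ is audited, $\Pr_{x\sim\D}[x\in S]\ge\gamma>0$, and $0<\alpha\le\beta\gamma$, then $\er_S(f;y)\le3\,\er_S(f_0;y)+4\beta$.
\end{theorem*}

\begin{proof}
Let $g=\bar f_0$, so that $\E_{x\sim S}|y-g|=\er_S(f_0;y)$. On $[0,1]$, the map $b\mapsto|b-g(x)|$ is affine, with slope $1$ for $x\in\X_0$ and slope $-1$ for $x\in\X_1$. Compare its values at $b=f(x)$ and $b=y(x)$, and average over $S$:
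\[
\E_{x\sim S}|f-g|-\er_S(f_0;y)
=\frac{\ip{\chi_S}{(f-y)_{\X_0}}+\ip{-\chi_S}{(f-y)_{\X_1}}}{\Pr_{x\sim\D}[x\in S]}
\le\frac{2\alpha}{\gamma}\le2\beta.
\]
Wherever $\bar f$ errs, either $g$ errs or $\bar f\ne g$, and the latter forces $|f-g|\ge1/2$. Hence
\[
\er_S(f;y)\le\er_S(f_0;y)+2\E_{x\sim S}|f-g|\le3\,\er_S(f_0;y)+4\beta.\qedhere
\]
\end{proof}

\section{Analysis of Algorithm 1}\label{app:main}

\begin{theorem*}[Restatement of Theorem~\ref{thm:main}]
Suppose $\A$ agnostically learns a class $\C$ of dimension $d(\C)$. Let $\eta=\alpha/4$ and $T=\lfloor16\,\ell_\D(f_0;y)/\alpha^2\rfloor$. Given $T+1$ batches of size $n=O\big((d(\C)+\log(3(T+1)/\delta))/\alpha^2\big)$, with probability at least $1-\delta$, Algorithm~1 returns a model satisfying \eqref{eq:out} after at most $T$ updates.
\end{theorem*}

\subsection{Sample complexity}

Take $\varepsilon=\alpha/8$ and $\rho=\delta/(3(T+1))$ in the hypothesis on $\A$, which gives the stated $n$. The three residuals audited in round $t$ are determined before $D_t$ is used. So by a union bound, with probability at least $1-\delta$, inequalities \eqref{eq:learn} and \eqref{eq:uc} hold in each of the at most $3(T+1)$ calls to $\A$. We work on this event from now on.

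\subsection{Convergence analysis}

\begin{lemma}\label{lem:step}
If $\ell_\D(f_t;y)<\infty$ and round $t$ makes an update, then
\[
\ell_\D(f_{t+1};y)\le\ell_\D(f_t;y)-\eta\ip{h_t}{f_t-y}+\eta^2.
\]
\end{lemma}

\begin{proof}
Fix $x$ with $0<f_t(x)<1$. Put $p=f_t(x)$, $q=f_{t+1}(x)$, $u=\eta h_t(x)$, and
\[
G(b)=b\log\frac qp+(1-b)\log\frac{1-q}{1-p}.
\]
The drop in loss at $x$ is $G(y(x))$. By the update rule, the affine function $G$ has slope $G(1)-G(0)=-u$. Applying $\log s\le s-1$ at $s=p/q$ and at $s=(1-p)/(1-q)$ gives
\begin{equation}\label{eq:pair}
q\,G(1)\ge q-p,\qquad(1-q)\,G(0)\ge p-q.
\end{equation}
Added together, these say that $G(q)\ge0$. Taken one at a time, they show that $|q-p|\le|u|$. Indeed, if $q\ge p$ then $G(0)\le0\le G(1)$, so $q-p\le G(1)\le G(1)-G(0)=|u|$; the case $q\le p$ is symmetric. Therefore
\[
G(y(x))\;=\;G(q)+u\,(q-y(x))\;\ge\;u\,(q-y(x))\;\ge\;u\,(p-y(x))-\eta^2.
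\]
At almost every $x$ with $f_t(x)\in\{0,1\}$, finiteness of the loss forces $f_t(x)=y(x)$. There the drop in loss and the residual are both zero, so the same lower bound holds. Now average over $x\sim\D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If round $t$ makes an update, then \eqref{eq:uc} gives $\ip{h_t}{f_t-y}>3\alpha/4-\alpha/8>\alpha/2$. By Lemma~\ref{lem:step}, the loss stays finite and drops by more than $\eta\alpha/2-\eta^2=\alpha^2/16$. The loss is nonnegative and $(T+1)\alpha^2/16>\ell_\D(f_0;y)$, so the algorithm returns $f=f_t$ in some round $t\le T$.

In that round, fix $R\in\{\X,\X_0,\X_1\}$, and let $r=(f-y)_R$ and $h=\A(D_t;r)$. The score of the candidate for $R$ is $\ip{h}{r}_{D_t}$, which is at most $3\alpha/4$ by the stopping rule. By \eqref{eq:learn} and \eqref{eq:uc}, every $c\in\C$ satisfies
\[
\ip{c}{r}\le\ip{h}{r}+\alpha/8\le\ip{h}{r}_{D_t}+\alpha/4\le\alpha,
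\]
which is \eqref{eq:out}.
\end{proof}

\end{document}
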